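# Faster LMI relaxations for compact nonconvex quadratic programs, and limits on their rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider quadratic programs with a compact feasible set of dimension $d\ge1$, and LMI relaxations whose constraints do not depend on the criterion. We construct a nested sequence of such relaxations, of size $O(i^d)$, whose error is $O(i^{-4})$. Neither Putinar's condition nor a constraint qualification is needed. When the feasible set is a finite union of polytopes, the error can be made $O(2^{-i})$. Conversely, for each $d\geq140$ there is a feasible set on which every sequence of such relaxations of size $O(i^d)$ has worst-case error at least $i^{-A}$ for large $i$, where $A$ is an absolute constant. We also exhibit an intersection of two ellipsoids in $\mathbb R^6$ for which no such relaxation is exact for all criteria.

## 1 Introduction

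This paper concerns the problem

$$\mathbb P\mapsto p^*:=\min_{x\in\mathbb K}g_0(x),\qquad \mathbb K:=\{x\in\mathbb R^n\,|\,g_j(x)\ge0,\ j=1,\dots,m\},\tag{1}$$

where $g_0,\dots,g_m$ have degree at most two and $\mathbb K$ is nonempty and compact. Lasserre [19, Theorem 3.2] proved that the values of his LMI relaxations $\mathbb Q_i$ increase to $p^*$ under Putinar's condition. This condition asks that $\{\sigma_0+\sum_j\sigma_jg_j\ge0\}$ be compact for some sums of squares $\sigma_j$. The size of $\mathbb Q_i$ is of order $i^n$, and its constraints depend only on $g_1,\dots,g_m$.

The speed of this convergence is now known. Under Putinar's condition the worst-case error is of order $(\log i)^4/i^2$; see Blomenhofer et al. [5] and Zhao and Gan [23]. It is of order $i^{-4}$ if, in addition, the active gradients are linearly independent at every feasible point [5]. The extremal examples have polynomial data, and become quadratic after adding variables. A better general rate therefore requires other relaxations. We ask how fast LMI relaxations can converge in terms of their size, when their constraints do not depend on $g_0$.

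Let $d\le n$ be the dimension of $\mathbb K$, and assume $d\ge 1$. We prove the following.

- Every compact $\mathbb K$ has nested relaxations of size $O(i^d)$ and error $O(i^{-4})$, whatever its singularities. For finite unions of polytopes the error can be made $O(2^{-i})$ (Theorem 3.2).
- For each $d\ge140$ there is a set $\mathbb K$ on which all relaxations of size $O(i^d)$ have worst-case error at least $i^{-A}$ for large $i$, with $A$ independent of $d$ (Theorem 4.1).
- For two ellipsoidal constraints in $\mathbb R^6$, it can happen that no relaxation of any size is exact for all criteria (Theorem 4.2).

Hence, for $d\geq 140$, the size needed to reach accuracy $\varepsilon$ on the worst sets is $\varepsilon^{-\Theta(d)}$ as $\varepsilon\to0$.

The closest earlier lower bounds are of two kinds. Scheiderer [21] showed that some convex semialgebraic sets have no exact LMI representation, and Bodirsky, Kummer and Thom [7] did so for the $5\times5$ copositive cone. These results give no rate. Lee, Raghavendra and Steurer [20] bounded the size of all LMI relaxations of combinatorial problems as the dimension grows. Theorem 4.1 concerns a fixed set and increasing accuracy. In that regime logarithmic size is sometimes possible, as in the polyhedral approximation of the Lorentz cone by Ben-Tal and Nemirovski [3]. Our lower bounds build on Scheiderer's idea of rescaling a nonnegative polynomial that is not a sum of squares.

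## 2 Notation, Definitions and Preliminaries

For $x\in\mathbb R^n$ let $y^x:=(x^\alpha)_{1\le|\alpha|\le2}$, and let $\mathcal C$ be the convex hull of $\{y^x\,|\,x\in\mathbb K\}$. Distances between vectors $y$ are taken in the maximum norm. For a quadratic polynomial $f=\sum f_\alpha x^\alpha$ put

$$L_y(f):=f_0+\sum_{\alpha\ne0}f_\alpha y_\alpha,\qquad \|f\|:=\sum_\alpha|f_\alpha|.$$

We write $\langle P,X\rangle=\operatorname{trace}(PX)$, and $\|\cdot\|_{op}$, $\|\cdot\|_F$, $\|\cdot\|_{tr}$ for the operator, Frobenius and trace norms. A prime denotes transposition.

An **LMI relaxation** of $\mathbb K$ of **size** $r$ is a set

$$\mathcal R=\{y\,|\,\exists w:\ (y,w)\in E,\ G(y,w)\succeq0\}\supseteq\mathcal C,$$

where $E$ is an affine space and $G$ is an affine map into the symmetric $(r,r)$-matrices. Several LMIs count as one block-diagonal LMI. The associated lower bound on $p^*$ is $\inf_{\mathcal R}L_y(g_0)$. The worst-case **error** of $\mathcal R$ is

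$$e(\mathcal R):=\sup_{\|f\|\le1}\Big[\min_{\mathbb K}f-\inf_{y\in\mathcal R}L_y(f)\Big].\tag{2}$$

We call $\mathcal R$ **exact** if $e(\mathcal R)=0$, that is, if $\mathcal R=\mathcal C$. The feasible set of $\mathbb Q_i$, projected on the moments of degree at most two, is an LMI relaxation.

We use the following known facts.

**(F1)** A compact semialgebraic set of dimension $d$ is the union of the images of finitely many $C^5$ maps defined on $(0,1)^d$, with bounded derivatives up to order five. This is a case of the Yomdin–Gromov lemma; see Burguet [10].

**(F2)** If $W\succeq0$ and $\langle N,W\rangle\ge0$, then $W$ is a sum of matrices $\lambda\lambda'$ with $\lambda'N\lambda\ge0$ (Sturm and Zhang [22]).

**(F3)** A semialgebraic family of nonempty sets has a semialgebraic selection. For each finite $\nu$, a semialgebraic map on a smooth algebraic manifold is $C^\nu$ on a dense open subset [6].

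**(F4)** The sums of squares of bounded degree form a closed cone. Hence a pointwise limit of such polynomials is a sum of squares.

**(F5)** The following polynomials are nonnegative and are not sums of squares (Choi and Lam [12]):

$$F(t)=t_1^4+t_2^2t_3^2+t_3^2t_4^2+t_4^2t_2^2-4t_1t_2t_3t_4,$$
$$F_1(T,U)=T^4+T^2U^4+U^2-3T^2U^2.$$

The next lemma combines the factorization of Gouveia, Parrilo and Thomas [16] with a rescaling in the manner of Briët, Dadush and Pokutta [8].

**Lemma 2.1** *Let $\mathcal R$ be an LMI relaxation of size less than $r$. There is a semialgebraic map $X$ from $\mathbb K$ to the psd $(r,r)$-matrices, with $\operatorname{trace}X\le1$, that has the following property. Every quadratic $f$ with $L_y(f)\ge0$ on $\mathcal R$ satisfies*

$$f(x)=\langle P,X(x)\rangle\ \text{ on }\mathbb K,\quad\text{for some }P\succeq0\text{ with }\operatorname{trace}P\le r\max_{\mathbb K}f.\tag{3}$$

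**Proof:** Replace $E$ by the affine hull of the feasible pairs $(y,w)$, and compress $G$ to the sum of the ranges of its feasible values. The feasible set is unchanged and the LMI becomes strictly feasible. By duality, $L_y(f)=\langle P_1,G(y,w)\rangle+c$ on $E$, with $P_1\succeq0$ and $c\ge0$. Choose a feasible $w(x)$ above $y^x$ by (F3), and put $X(x):=\operatorname{diag}(G(y^x,w(x)),1)$. This gives the identity in (3).

To normalize, compress all matrices to the sum of the ranges of the $X(x)$. The convex set

$$\mathcal P:=\{P\succeq0\,|\,\langle P,X(x)\rangle\le1\ \ \forall x\in\mathbb K\}$$

is then compact. Compress again, to the sum of the ranges of its members, so that it contains a positive definite matrix. After a congruence, the determinant attains its maximum on $\mathcal P$ at $I$. Since $I\in\mathcal P$, we have $\operatorname{trace}X\le1$. Differentiating $\log\det$ at $I$ gives $\operatorname{trace}(P-I)\le0$ on $\mathcal P$, and (3) follows by homogeneity. Finally, pad with zeros. ∎

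## 3 A faster family of convex LMI relaxations

We keep the order of the moment matrices equal to two, and use many of them.

Each map $\varphi$ given by (F1) extends to a $C^4$ map from $[0,1]^d$ into $\mathbb K$. Put $\psi(u):=\varphi(\sin^2u_1,\dots,\sin^2u_d)$. These finitely many maps send all of $\mathbb R^d$ into $\mathbb K$ and have bounded derivatives up to order four. The sets $\psi([0,2]^d)$ cover $\mathbb K$.

A *cell* of level $i$ is a pair $c=(\psi,a)$ with $a\in i^{-1}\mathbb Z^d\cap[0,2]^d$. Let $Y_c(z)$ be the Taylor polynomial of degree three of $z\mapsto y^{\psi(a+z)}$ at $0$. For a constant $C$ independent of $i$ and $c$,

$$\|y^{\psi(a+z)}-Y_c(z)\|_\infty\le C|z|^4,\qquad z\in\mathbb R^d.\tag{4}$$

To each cell attach a linear form $\ell_c$ on the polynomials in $z$ of degree at most four, with moment matrix $M_2(\ell_c):=(\ell_c(z^{\alpha+\beta}))_{|\alpha|,|\beta|\le2}$. Let $\mathcal S_i$ be the set of vectors $y$ for which the following system is solvable:

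$$\mathcal S_i\ \left\{\begin{array}{l}y=\sum_c\ell_c(Y_c),\qquad\sum_c\ell_c(1)=1,\\[2pt] M_2(\ell_c)\succeq0,\qquad\ell_c(|z|^4)\le d^2i^{-4}\ell_c(1)\quad\text{for every cell }c.\end{array}\right.\tag{5}$$

The forms $\ell_c$ need not come from measures. The next result shows that they do up to degree three, with control of the fourth moment. It is a moment analogue of the Fefferman–Phong decomposition of nonnegative functions with bounded fourth derivatives [15].

**Proposition 3.1** *If $\ell(1)=1$ and $M_2(\ell)\succeq0$, there is a random vector $Z\in\mathbb R^d$ such that $\mathbb E\,q(Z)=\ell(q)$ whenever $\deg q\le3$, and $\mathbb E|Z|^4\le C_d\,\ell(|z|^4)$. The constant $C_d$ depends only on $d$.*

**Proof:** Let $\kappa:=\ell(|z|^4)$ and $\bar z:=\ell(z)$. By the Cauchy–Schwarz inequality, $|\bar z|^2\le\ell(|z|^2)\le\sqrt\kappa$. The polynomial

$$4(|z|^2+|\bar z|^2)^2-|z-\bar z|^4=|z+\bar z|^2\big(2|z-\bar z|^2+|z+\bar z|^2\big)$$

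is a sum of squares, so $\ell(|z-\bar z|^4)\le16\kappa$. After a translation and a rotation we may thus assume that $\bar z=0$ and $\Sigma:=\ell(zz')=\operatorname{diag}(\sigma_a^2)$, with $\sigma_a\geq 0$.

Let $l=(a,b,c,\epsilon_1,\epsilon_2)$ run over the $4d^3$ choices of three indices and two signs. With $e_1,\dots,e_d$ the unit vectors, put

$$v_l:=e_a+\epsilon_1e_b+\epsilon_2e_c,\qquad s_l:=\frac{\epsilon_1\epsilon_2}{24}\ell(z_az_bz_c),\qquad \tau_l:=\frac{\min(\sigma_a,\sigma_b,\sigma_c)^2}{36d^3}.$$

Polarization gives $\ell((h'z)^3)=\sum_ls_l(h'v_l)^3$ for all $h\in\mathbb R^d$. Cauchy–Schwarz gives $\ell(z_az_bz_c)^2\le\kappa\min(\sigma_a,\sigma_b,\sigma_c)^2$, so $s_l^2\le d^3\kappa\tau_l$. Also $\tau_l^2\le\kappa$. Since $v_lv_l'\preceq3(e_ae_a'+e_be_b'+e_ce_c')$, we have $\sum_l\tau_lv_lv_l'\preceq\Sigma$.

If $\tau_l>0$, let $\xi_l$ be the centered random variable supported on the two roots of $t^2-(s_l/\tau_l)t-\tau_l$. Its moments of orders two, three and four are $\tau_l$, $s_l$ and $\tau_l^2+s_l^2/\tau_l\le(1+d^3)\kappa$. If $\tau_l=0$, let $\xi_l=0$. Let $\Gamma$ be a centered Gaussian vector with covariance $\Sigma-\sum_l\tau_lv_lv_l'$, and take all these variables independent.

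Then $Z:=\Gamma+\sum_l\xi_lv_l$ has the required moments up to degree three. The triangle inequality in $L^4$ gives the last bound. ∎

We can now state the convergence theorem. Its constants depend only on $\mathbb K$.

**Theorem 3.2** *Let $\mathbb K$ be compact, of dimension $d\ge1$.*

*(a) There are LMI relaxations $\mathcal R_1\supseteq\mathcal R_2\supseteq\cdots$, where $\mathcal R_i$ consists of $O(i^d)$ blocks of order at most $\binom{d+2}2$, such that for every quadratic criterion $g_0$,*

$$0\le p^*-\inf_{\mathcal R_i}L_y(g_0)\le C\|g_0\|\,i^{-4}.\tag{6}$$

*(b) If $\mathbb K$ is a finite union of polytopes, the same holds with blocks of order at most $d+1$ and with $2^{-i}$ in place of $i^{-4}$.*

**Proof:** Put $\varepsilon_i:=Ci^{-4}$ in case (a) and $\varepsilon_i:=C4^{-i}$ in case (b), with $C$ large. It suffices to find sets $\mathcal S_i$, described by $O(i^d)$ blocks of the stated order, such that

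1. every $y^x$, $x\in\mathbb K$, is within $\varepsilon_i$ of $\mathcal S_i$;
2. every point of $\mathcal S_i$ is within $\varepsilon_i$ of $\mathcal C$.

Indeed, $\mathcal S_i^+:=\mathcal S_i+\{y\,|\,\|y\|_\infty\le\varepsilon_i\}$ is then an LMI relaxation with error at most $2\varepsilon_i$. The sets $\mathcal R_i:=\bigcap_{2^l\le i}\mathcal S_{2^l}^+$ are nested, have $O(i^d)$ blocks, and satisfy the stated bounds.

*(a)* Take $\mathcal S_i$ from (5). Each $x\in\mathbb K$ equals $\psi(a+z)$ for some cell $c=(\psi,a)$ and some $z$ with $|z|^2\le d/i^2$. Let $\ell_c$ be evaluation at $z$, and let the other forms vanish. Then (4) gives property 1.

For property 2, take any solution of (5). If $\ell_c(1)=0$, Cauchy–Schwarz shows that $\ell_c$ vanishes up to degree two, and then up to degree three. Otherwise Proposition 3.1 applies to $\ell_c/\ell_c(1)$. In both cases there is a measure $\mu_c$ that agrees with $\ell_c$ up to degree three and satisfies $\int|z|^4d\mu_c\le C_dd^2i^{-4}\ell_c(1)$. By (4),

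$$\Big\|y-\sum_c\int y^{\psi(a+z)}\,d\mu_c(z)\Big\|_\infty=O(i^{-4}).$$

The sum lies in $\mathcal C$, because the total mass is one and $\psi(\mathbb R^d)\subseteq\mathbb K$.

*(b)* Triangulate the polytopes. Then $\mathbb K$ is a finite union of sets $V\Delta$, where $\Delta\subset\mathbb R^{d+1}$ is the standard simplex and the matrix $V$ may have repeated columns. Consider

$$q(\lambda):=\Big(\sum_{j=0}^d\lambda_j\Big)^2-d|\lambda|^2.$$

If $q(\lambda)\ge0$, then $\lambda\ge0$ or $\lambda\le0$. Indeed, if $\sum_j\lambda_j\ge0$ and, say, $\lambda_0<0$, then $0\le\sum_j\lambda_j<\sum_{j\ge1}\lambda_j\le\sqrt d\,|\lambda|$. Moreover $q(\mathbf 1)>0$, where $\mathbf 1$ is the vector of ones. So $q\ge0$ on $[1,\rho]^{d+1}$ for some $\rho>1$.

Put $\eta:=4^{-i}/(d+1)$. For each of the $O(i^d)$ vectors $\nu\in\mathbb Z^{d+1}$ with $\nu_0=0$ and $|\nu_j|\le\lceil\log_\rho(1/\eta)\rceil$, let $N_\nu$ be the matrix of the form $q(\rho^{-\nu_0}\lambda_0,\dots,\rho^{-\nu_d}\lambda_d)$. Identify $y^x$ with $(x,xx')$ and define

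$$\mathcal S_i\ \left\{\begin{array}{l}y=\sum_{V,\nu}\big(VW_{V,\nu}\mathbf 1,\ VW_{V,\nu}V'\big),\qquad\sum_{V,\nu}\mathbf 1'W_{V,\nu}\mathbf 1=1,\\[2pt] W_{V,\nu}\succeq0,\qquad\langle N_\nu,W_{V,\nu}\rangle\ge0\quad\text{for all }V,\nu.\end{array}\right.\tag{7}$$

By (F2), each $W_{V,\nu}$ is a sum of matrices $\lambda\lambda'$ with $\lambda\ge0$. Hence $\mathcal S_i\subseteq\mathcal C$, which gives property 2.

Next, let $\lambda\in\Delta$ have all coordinates at least $\eta$. The choice $\nu_j:=\lfloor\log_\rho(\lambda_j/\lambda_0)\rfloor$ gives $\lambda'N_\nu\lambda\ge0$, so $y^{V\lambda}\in\mathcal S_i$. Every point of $\Delta$ is within $O(\eta)$ of such a $\lambda$, and property 1 follows. ∎

Part (b) covers all bounded problems with linear, 0-1 and linear complementarity constraints. Coverings by ellipsoids were used for copositivity by Deng et al. [13]. The exponential rate in (b) comes from taking the ellipsoids inside the simplex, at geometrically spaced scales. An exact relaxation is impossible already for the simplex of dimension four [7].

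The other conclusions of [19, Theorem 3.2] have counterparts here. As in Lemma 2.1, each $\mathcal R_i$ can be written in strictly feasible form, so its dual is solvable with no gap, even if $\mathbb K$ has no interior. One may also add the constraints of $\mathbb Q_i$ to $\mathcal R_i$. The size is then $O(i^n)$, the bound (6) still holds, and $p^*$ is attained whenever $\mathbb Q_i$ attains it.

## 4 Examples

We give two examples that limit what any LMI relaxation can achieve.

### 4.1 Quartic minimization on a cube

Minimizing a quartic polynomial on $[-1,1]^d$ is a quadratic program over

$$\mathbb K_d:=\{(z,Z)\,|\,Z=zz',\ 1-z_j^2\ge0,\ j=1,\dots,d\}.$$

This set has dimension $d$ and satisfies Putinar's condition.

**Theorem 4.1** *Let $d\ge140$ and $A:=12000$. Let $\mathcal R_i$ be any LMI relaxations of $\mathbb K_d$ of size $O(i^d)$. Then $e(\mathcal R_i)\ge i^{-A}$ for all large $i$. Moreover, there is a fixed quadratic criterion $g_0$ such that*

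$$p^*-\inf_{\mathcal R_i}L_y(g_0)\ge i^{-A}\quad\text{for infinitely many }i.$$

Scheiderer's argument [21] (see also Fawzi [14]) expands a square root of $X$ at a smooth point, with no control of the derivatives. We gain this control by averaging both factors in (3). The averaging uses the smoothing property of Radon transforms. Inner products in fixed dimension play a related role in the work of Hatami, Hosseini and Lovett [17].

**Proof:** *Step 1: the criteria.* Let $k:=\lfloor(d-4)/8\rfloor$, so that $k\ge17$ and $k\ge d/9$. Put $D:=([-1,1]^k)^4$, and for $a,u\in D$ write

$$a*u:=(a_1'u_1,\dots,a_4'u_4)\in[-k,k]^4.$$

Split the first $8k+4$ coordinates of $z$ as $(u,v,w)\in D\times D\times[-1,1]^4$. With $F$ from (F5), define

$$f_{a,b}(z):=F(a*u-b*v+kw),\qquad a,b\in D.$$

We regard $f_{a,b}$ as a quadratic polynomial in $Z$ whose coefficients are polynomials in $(a,b)$. Its minimum on $\mathbb K_d$ is $0$. Put $H:=i^{217}$ and $\varepsilon:=H^{-52}=i^{-11284}$.

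*Claim.* Let $\Omega\subseteq D\times D$ be a box with nonempty interior. For all large $i$, some $(a,b)\in\Omega$ satisfies $\inf_{\mathcal R_i}L_y(f_{a,b})<-\varepsilon$.

The claim gives the first assertion, since $\|f_{a,b}\|$ is bounded. It also shows that, for every $N$, the open set of pairs $(a,b)$ satisfying this inequality for some $i\ge N$ is dense. Baire's theorem then gives the second assertion.

Suppose that the claim fails for infinitely many $i$, and consider only those. Constants below are independent of $i$. By shrinking $\Omega$, we may assume that $a$ ranges over a box $D_1$ and that $b=b^0+\beta$ with $\beta\in\kappa D$, for some $0<\kappa\le1$.

Apply Lemma 2.1 to the polynomials $f_{a,b}+\varepsilon$, with $r=O(i^d)$, and restrict to the points $z=(u,v,b^0*v/k,0,\dots,0)$. By (F3) we obtain semialgebraic psd maps with

$$\langle P(a,\beta),X(u,v)\rangle=F(a*u-\beta*v)+\varepsilon,\qquad\operatorname{trace}X\le1,\quad\operatorname{trace}P\le Cr.\tag{8}$$

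*Step 2: smoothing both factors.* Let $a,\beta,u,v$ be independent and uniform on their boxes. For $\omega\in\mathbb R^4$ put

$$\Phi(\omega):=\mathbb E_u\,e^{-\sqrt{-1}\,\omega'(a*u)}X(u,v),\qquad\Psi(\omega):=\mathbb E_\beta\,e^{-\sqrt{-1}\,\omega'(\beta*v)}P(a,\beta).$$

Both depend on $(a,v)$. Choose $l$ with $|\omega_l|$ maximal, and fix $v$ and the $a_j$ with $j\ne l$. Then $\Phi(\omega)$ is the Fourier transform, at $\omega_la_l$, of a function of $u_l\in[-1,1]^k$ that is bounded in Frobenius norm. Plancherel's theorem in $\mathbb R^k$ gives the first bound below. The same argument in $v_l$, with $a$ fixed, gives the second:

$$\mathbb E_{a,v}\|\Phi(\omega)\|_F^2\le C|\omega|^{-k},\qquad\mathbb E_{a,v}\|\Psi(\omega)\|_F^2\le Cr^2|\omega|^{-k}.\tag{9}$$

Let $B:=\mathbb E_uX(u,v)+I/r$, so that $I/r\preceq B\preceq2I$. By (8), $\langle P(a,\beta),B\rangle\le C$. Therefore

$$\|B^{-1/2}\Phi B^{-1/2}\|_{op}\le\min\{1,\ r\|\Phi\|_F\},\qquad\|B^{1/2}\Psi B^{1/2}\|_{tr}\le\min\{C,\ 2\sqrt r\,\|\Psi\|_F\}.$$

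Here the bound $1$ follows from Cauchy–Schwarz and $\mathbb E_uX\preceq B$, and the bound $C$ from the triangle inequality. By (9), both left sides have expectation at most $C\min\{1,r^{3/2}|\omega|^{-k/2}\}$. Since $k>16$,

$$\int_{\mathbb R^4}(1+|\omega|)^4\min\{1,r^{3/2}|\omega|^{-k/2}\}\,d\omega\le Cr^{24/k}=O(i^{216}).\tag{10}$$

The same estimates, with $r=1$, hold for the characteristic functions of $a*u$ and $\beta*v$ given $(a,v)$. By Markov's inequality we can fix $(a,v)$ so that each of these four norms, integrated against $(1+|\omega|)^4$, is at most five times its expectation.

Push forward the matrix measures $B^{-1/2}XB^{-1/2}du$ and $B^{1/2}PB^{1/2}d\beta$ by $t=a*u$ and $s=\beta*v$, where $du$ and $d\beta$ are the uniform probability measures. By Fourier inversion, the images have psd densities $\bar X(t)$ and $\bar P(s)$ of class $C^4$. For large $i$,

$$\|\partial^\alpha\bar X\|_{op}\le H,\qquad\|\partial^\alpha\bar P\|_{tr}\le H,\qquad|\alpha|\le4.\tag{11}$$

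Likewise, $t$ and $s$ have densities $\rho_1,\rho_2$ whose $C^4$ norms are at most $C$. These are even log-concave densities supported in $[-k,k]^4$, so $\rho_1(0),\rho_2(0)\ge(2k)^{-4}$. Integrating (8) against test functions of $t$ and $s$ gives

$$\langle\bar P(s),\bar X(t)\rangle=\rho_1(t)\rho_2(s)\,\big(F(t-s)+\varepsilon\big).\tag{12}$$

From here on, the order $r$ of the matrices plays no role.

*Step 3: a smooth approximate square root.* Put $\gamma:=H^{-2}$ and write

$$\bar X=S^2+R,\qquad S:=\bar X(\bar X+\gamma I)^{-1/2},\qquad R:=\gamma\bar X(\bar X+\gamma I)^{-1}.$$

Then $0\preceq R\preceq\bar X$ and $R\preceq\gamma I$. We have

$$(\bar X+\gamma I)^{-1/2}=\frac1\pi\int_0^\infty\lambda^{-1/2}\big(\bar X+(\gamma+\lambda)I\big)^{-1}d\lambda.$$

By (11), a derivative of order $j\le3$ of the inverse under the integral has operator norm at most $C(H/\gamma)^j/(\gamma+\lambda)$. Hence the third derivatives of $S$ have operator norm at most

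$$CH(H/\gamma)^3\gamma^{-1/2}=CH^{11}.\tag{13}$$

*Step 4: the remainder is negligible.* Put $\delta:=H^{-12}$ and $\theta:=H^{-13}=\varepsilon^{1/4}$. Fix $\tau\in\mathbb R^4$, let $t:=\delta\tau$, and consider $h(s):=\langle\bar P(s),R(t)\rangle$.

By (11), the fourth derivatives of $h$ are at most $H\gamma=1/H$ in absolute value. By (12) and $0\preceq R\preceq\bar X$, we have $0\le h(s)\le C\theta^4$ for $|s-t|\le\theta$. So the cubic Taylor polynomial of $h$ at $t$ is $O(\theta^4)$ on this ball. It is therefore $O(\theta\delta^3)$ at distance $O(\delta)$ from $t$. Taylor's formula now yields

$$\langle\bar P(0),R(\delta\tau)\rangle=O(\theta\delta^3+\delta^4/H)=o(\delta^4).$$

Since $F$ is a quartic form and $\varepsilon=o(\delta^4)$, it follows from (12) that

$$\big\|\delta^{-2}\bar P(0)^{1/2}S(\delta\tau)\big\|_F^2=\rho_1(0)\rho_2(0)F(\tau)+o(1).\tag{14}$$

Replace $S$ in (14) by its quadratic Taylor polynomial at $0$. By (11) and (13), the matrix inside the norm changes by $O(\delta^{-2}H^{1/2}H^{11}\delta^3)=O(H^{-1/2})$ in Frobenius norm. Thus $F$ is a pointwise limit of sums of squares of quadratic polynomials. This contradicts (F4) and (F5), and proves the claim. ∎

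Equivalently, the first assertion says that every relaxation of $\mathbb K_d$ of size $r$ has error at least $c_d\,r^{-A/d}$, for some $c_d>0$. Theorem 3.2 achieves $O(r^{-4/d})$.

The theorem also bears on Lasserre's hierarchy [18] in the variables $z$. That hierarchy has size $O(i^d)$, and its error is $O(1/i)$ uniformly over quartics of bounded norm (Baldi and Slot [2]). So, for $d\ge140$, it matches the worst-case error of any relaxation of $\mathbb K_d$ of size $r$ with size $O(r^A)$.

### 4.2 The two-ellipsoid problem

For a single ellipsoid, Shor's relaxation is exact [22]. Two ellipsoids give the Celis–Dennis–Tapia problem [11]. Bienstock [4] showed that it can be solved to a given accuracy in polynomial time, but the strengthened relaxations of Burer and Anstreicher [9] still have a gap. In dimension six some gap is unavoidable.

**Theorem 4.2** *The set*

$$\mathbb K=\{(u,v)\in\mathbb R^3\times\mathbb R^3\,|\,2|u|^2+|v|^2\le3,\ |u|^2+2|v|^2\le3\}$$

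*has no exact LMI relaxation.*

**Proof:** Suppose that it has one. On $\mathbb K$ we have $|u|^2+|v|^2\le2$, with equality exactly on the product of unit spheres $S^2\times S^2$. Adding the equation $L_y(|u|^2+|v|^2)=2$ therefore gives an exact relaxation of $S^2\times S^2$. Let $X$ be the map that Lemma 2.1 associates with it.

For $u\in S^2$ put

$$\ell(u):=\frac{5+3u_1}4\ge\frac12,\qquad\phi(u):=\frac1{\ell(u)}\Big(\frac{3+5u_1}4,\,u_2,\,u_3\Big)\in S^2.$$

The function $\pi(u,v):=\ell(u)(1-\phi(u)'v)$ is a quadratic polynomial. On $S^2\times S^2$ it equals $\ell(u)|v-\phi(u)|^2/2$. On the graph $v=\phi(u)$ we have

$$\frac1\ell=\frac{5-3v_1}4,\qquad\frac{u_1}\ell=\frac{5v_1-3}4,\qquad\frac{u_2}\ell=v_2,\qquad\frac{u_3}\ell=v_3.\tag{15}$$

By (F3), the map $S(u):=X(u,\phi(u))^{1/2}$ is $C^9$ near some point $u^0\ne\pm e_1$ of $S^2$. Let $a$ be a unit vector orthogonal to $e_1$ and $u^0$, and put

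$$\tau:=u_1-u_1^0,\qquad\xi:=a'u,\qquad\rho:=2-2u'u^0=|u-u^0|^2.$$

Then $\rho\ge\xi^2$ on $S^2$. The pair $(\tau,\xi)$ is a system of local coordinates at $u^0$, in which $\rho=\xi^2+O(\tau^2+\xi^4)$. For $0<\delta<1$, the arithmetic-geometric mean inequality gives

$$h_\delta:=\tau^4+\tau^2\rho^2+\delta^6\xi^2-3\delta^2\tau^2\xi^2\ge0\quad\text{on }S^2.$$

Each of $\tau^2,\tau\rho,\xi,\tau\xi$ is an affine function of $\ell$ times an affine function of $u$. By (15), its quotient by $\ell$ is affine in $(u,v)$ on the graph. So $h_\delta/\ell^2$ is the restriction to the graph of a quadratic polynomial $f_\delta$ with $\|f_\delta\|=O(1)$. On $S^2\times S^2$,

$$f_\delta\ge-C|v-\phi(u)|\ge-\delta^9-C^2\delta^{-9}\pi.$$

Apply (3) to $f_\delta+\delta^9+C^2\delta^{-9}\pi$ and restrict to the graph. We obtain $P_\delta\succeq0$ with

$$\|P_\delta^{1/2}S(u)\|_F^2=h_\delta/\ell^2+\delta^9,\qquad\operatorname{trace}P_\delta=O(\delta^{-9}).$$

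Fix $(T,U)\in\mathbb R^2$, substitute $(\tau,\xi)=(\delta^2T,\delta U)$, and divide by $\delta^8$. As $\delta\to0$, the right side tends to $F_1(T,U)/\ell(u^0)^2$.

Now replace $S$ by its Taylor polynomial of degree eight in $(\tau,\xi)$. This changes $\delta^{-4}P_\delta^{1/2}S$ by $O(\delta^{-4-9/2+9})=o(1)$. Hence $F_1$ is a pointwise limit of sums of squares of degree at most sixteen, which contradicts (F4) and (F5). ∎

## 5 Conclusion

On every compact feasible set of dimension $d\geq 1$, LMI relaxations of size $O(i^d)$ can reach error $O(i^{-4})$, and $O(2^{-i})$ on finite unions of polytopes. Both constructions take the convex hull of many small pieces, as in Balas's disjunctive programming [1]. For $d\ge140$, the resulting size $O(\varepsilon^{-d/4})$ is optimal in the worst case, up to an absolute factor in the exponent, among relaxations whose constraints do not depend on the criterion.

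The best constant in the exponent remains undetermined, and the gap between $4$ and $A$ is large. The general construction also needs a parametrization of $\mathbb K$, which is computed once for all criteria but may be expensive. Finally, Theorem 4.2 leaves open whether two ellipsoids admit relaxations of size polynomial in $\log(1/\varepsilon)$.
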